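# Majority Certificates: Partial Optimality and Approximate Summation for Labeling Problems of the Second Order

Claude

*Autonomous unpublished manuscript*

Kovtun's auxiliary problems determine optimal labels in some pixels. We ask whether they can also remove such pixels from the sum over all labelings. For problems of the second order we give a sufficient condition, which we call a majority certificate. If the majority has a fixed positive margin, the partition function can be approximated and the posterior approximately sampled in randomized time that is exponential only in the number of uncertified pixels. The graph and the strength of the interactions are arbitrary. For the Potts model, certificates are found by a flow with losses. At sufficiently low temperature they cover exactly the pixels labeled by the one against all method. With three or more labels, a majority cannot be replaced by any smaller fixed share unless NP = RP.

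## Introduction

A quality function on labelings gives rise to two tasks. The (max, +) problem [3] asks for the best labeling. The (+, ×) problem asks for the sum of the exponentiated qualities, called the partition function, and for samples from the corresponding posterior distribution. Both are NP-hard.

For the first task Kovtun [1, 2] showed how to obtain a part of the answer. His one against all construction selects a label in each pixel, merges the other labels, and solves the resulting binary auxiliary problem by a minimum cut. The method was related to linear programming in [4] and accelerated in [5]. Stronger conditions were obtained in [6–8]. All of these results concern optimal labelings only.

For the second task, Jerrum and Sinclair [9] gave an approximation scheme for the ferromagnetic Ising model on any graph, provided all fields favor the same label. Further two-label models are treated in [10, 11]. With three or more labels, the Potts model is NP-hard to approximate under arbitrary fields [12], and is #BIS-hard without fields [13]. The polynomial algorithms for this model that are known to us require weak interactions, fields that grow with the degree, or special graphs; see for example [14, 15].

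This paper asks whether a binary auxiliary problem can simplify the (+, ×) problem too. It can, if the selected label wins by a *majority* rather than merely being the best. We prove the following.

- A majority certificate with a fixed positive margin reduces approximate summation to enumeration of the uncertified pixels, with polynomial overhead. Without a margin the overhead is quasi-polynomial (Theorem 1).
- Consequently, any metric interaction admits a fully polynomial randomized approximation scheme (FPRAS) on all graphs, provided one label carries a fixed share above 1/2 of the data weight in every pixel. The remaining weight may be distributed arbitrarily.
- For the Potts model, a flow with losses also certifies pixels whose own data oppose the selected label (Theorem 2).
- Certificates pass from any binary one against all auxiliary problem to the original problem, provided the two-label restrictions containing the selected labels are supermodular (Theorem 3).
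- For three or more labels, every fixed share below 1/2 is NP-hard (Theorem 4).

The proof writes the problem as a mixture of binary problems, resembling fusion moves [16], and samples the mixture. We use the Lee–Yang argument in Asano's form [17, 18]. Deriving mixing from the absence of complex zeros is an idea of [19, 20], and Lemma 4 follows the field dynamics and localization methods of [21, 22]. As noted in [20, Remark 10], the Lee–Yang property is destroyed by fixing labels. We avoid this obstacle by fixing only the *opponent* of the selected label.

## The basic definitions

Let $T$ be a finite set of ***pixels***, some pairs of which are ***neighbors***. Let $L$ be a set of $l\ge2$ ***labels***. A labeling $k:T\to L$ has the ***quality***

$$Q(k)=\sum_t q_t(k_t)+\sum_{\{t,t'\}}g_{tt'}(k_t,k_{t'}).$$

Sums and products over $t'$ or $\{t,t'\}$ always run over neighbors. The input consists of the rational ***weights*** $u_t=e^{q_t}\ge0$ and $w_{tt'}=e^{g_{tt'}}>0$. We allow $q_t(r)=-\infty$, but no $u_t$ is identically zero. The ***partition function*** and the ***posterior*** are

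$$Z=\sum_k e^{Q(k)},\qquad P(k)=e^{Q(k)}/Z.$$

To ***solve the (+, ×) problem with accuracy*** $\delta\in(0,1)$ means to do two things: estimate $Z$ within a factor $1\pm\delta$ with probability at least 3/4, and sample from a distribution within total variation distance $\delta$ of $P$. Taking medians makes the failure probability exponentially small.

An ***equivalent transformation*** is given by positive multipliers $\xi_{tt'}(r)$. It multiplies $w_{tt'}(r,r')$ by $\xi_{tt'}(r)\xi_{t't}(r')$ and divides $u_t(r)$ by $\prod_{t'}\xi_{tt'}(r)$. It does not change $Q$.

Let a label $s_t$ be selected in each pixel of a set $A\subseteq T$. The other labels are its ***opponents***. For neighbors $t,t'$ and opponents $r\ne s_t$, $r'\ne s_{t'}$, put

$$b=\frac{w_{tt'}(s_t,r')}{w_{tt'}(s_t,s_{t'})},\qquad c=\frac{w_{tt'}(r,s_{t'})}{w_{tt'}(s_t,s_{t'})},\qquad d=\frac{w_{tt'}(r,r')}{w_{tt'}(s_t,s_{t'})}. \tag{1}$$

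A ***certificate of level*** $\theta$ for $(A,s)$ is an equivalent transformation after which two conditions hold. For all neighbors in $A$ and all opponents,

$$|b-c|\le 1-d,\qquad b+c\le 1+d. \tag{2}$$

For all $t\in A$,

$$\sum_{r\ne s_t}u_t(r)\prod_{t'\notin A}\max_{j\in L}\frac{w_{tt'}(r,j)}{w_{tt'}(s_t,j)}\le\theta\,u_t(s_t). \tag{3}$$

If $\theta\le1$, we call it a ***majority certificate***. Condition (3) then gives $s_t$ at least half of the weight of its pixel, whatever the labels outside $A$. The first inequality in (2) gives each selected label at least half of the weight of each $2\times2$ table.

Condition (2) says exactly that the following polynomial has nonnegative coefficients:

$$R(X,X')=(1+b+c+d)+(1+b-c-d)X+(1-b+c-d)X'+(1-b-c+d)XX'. \tag{4}$$

It implies $b,c,d\le1$.

## A certified problem is a mixture of tractable binary problems

Fix a majority certificate and put $n=|A|$. For $t\in A$ let $\lambda_t$ be a vector indexed by the opponents, with norm $\|\lambda_t\|=\sum_a|\lambda_t(a)|$. Define

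$$\Phi(\lambda)=\sum_{k:A\to L}\ \prod_{t:\,k_t\ne s_t}\lambda_t(k_t)\prod_{\{t,t'\}\subseteq A}\frac{w_{tt'}(k_t,k_{t'})}{w_{tt'}(s_t,s_{t'})}. \tag{5}$$

Once the labels outside $A$ are fixed, the sum over the labels in $A$ is an explicit constant times $\Phi(\lambda)$. Here $\lambda_t\ge0$, and $\|\lambda_t\|\le\theta$ by (3).

**Lemma 1.** *If the complex vectors $\lambda_t$ satisfy $\|\lambda_t\|<1$ for all $t$, then $\Phi(\lambda)\ne0$. Moreover, for each $t$,*

$$\Phi=\Phi_0+\sum_a\Phi_a\lambda_t(a),\qquad |\Phi_a|\le|\Phi_0|,\quad\Phi_0\ne0, \tag{6}$$

*where $\Phi_0$ and $\Phi_a$ do not depend on $\lambda_t$.*

**Proof.** First let each $\lambda_t$ be supported on one coordinate, with value $z_t$. A pair of neighbors has the polynomial $1+cz+bz'+dzz'$. For $|z|,|z'|<1$ write $z=(1-X)/(1+X)$ and $z'=(1-X')/(1+X')$, where $\operatorname{Re}X,\operatorname{Re}X'>0$. The polynomial becomes $R(X,X')/((1+X)(1+X'))$. The arguments of the nonzero terms of $R$ lie in an interval of length $|\arg X|+|\arg X'|<\pi$. Hence $R\ne0$.

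Multiply $\prod_t(1+z_t)$ by all the pair polynomials, each in two variables of its own. Merge each of these variables with the corresponding $z_t$ by Asano's contraction

$$p_0+p_1z+p_2z'+p_3zz'\ \longmapsto\ p_0+p_3z.$$

The contraction preserves the absence of zeros in the open unit polydisc. Indeed, $p_0+(p_1+p_2)z+p_3z^2$ has no root in the disc, so $p_0\ne0$ and $|p_3|\le|p_0|$. The final polynomial is $\Phi$.

Now remove the restriction on the supports, one pixel at a time. The function $\Phi$ is affine in $\lambda_t$. If it has no zero on any coordinate disc, then (6) holds. It therefore has no zero on the whole ball $\|\lambda_t\|<1$. ∎

From now on $\lambda_t\ge0$ and $\|\lambda_t\|\le1$. Introduce a symbol $\varnothing$ meaning "no opponent", and the distributions

$$\alpha_t(a)=\lambda_t(a),\qquad \alpha_t(\varnothing)=1-\|\lambda_t\|.$$

A ***draw*** $r=(r_t)_{t\in A}$ assigns an opponent or $\varnothing$ to each pixel. Let $e_a$ be the coordinate vectors, let $e_\varnothing=0$, and put $Y(r)=\Phi((e_{r_t})_t)$. This is the partition function of a binary problem. In it, pixel $t$ chooses between $s_t$ and $r_t$ with equal data weights, or is fixed to $s_t$ if $r_t=\varnothing$.

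Since $\Phi$ is affine in each $\lambda_t$,

$$\Phi(\lambda)=\sum_rY(r)\prod_t\alpha_t(r_t). \tag{7}$$

Let $\pi(r)$ be the distribution proportional to the terms of (7). Sampling $r$ from $\pi$, and then a labeling from its binary problem, produces each labeling with probability proportional to its term in (5).

Conditioning $\pi$ on $r_t=a$ simply replaces $\lambda_t$ by $e_a$. By (6) and continuity, $y_a=\Phi_a/\Phi_0$ lies in $[0,1]$. With $y_\varnothing=0$ we get

$$\pi(r_t=a)=\frac{\alpha_t(a)(1+y_a)}{1+\sum_{a'}\alpha_t(a')y_{a'}}\ \ge\ \frac{\alpha_t(a)}2. \tag{8}$$

The lower bound also holds after conditioning on other coordinates.

For fixed weights, the counting part of the next lemma is essentially contained in [10]. We include a proof, using Fisher's triangles [23], because our weights belong to the input. It relies on the following theorem of Jerrum and Sinclair [24]. In a graph with positive rational edge weights, the total weight of all matchings can be estimated within $1\pm\delta$ in randomized time polynomial in the input length, the largest weight and $1/\delta$.

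**Lemma 2.** *The binary problem of any draw can be solved with accuracy $\delta$ in time polynomial in its input length and $1/\delta$.*

**Proof.** Encode $s_t$ by $\sigma_t=1$ and the opponent by $\sigma_t=-1$. A pair contributes the factor $R(\sigma_t,\sigma_{t'})/4$. If $r_t=\varnothing$, take any opponent and add the factor $(1+\sigma_t)/2$.

Replace every $\sigma_t$ by $\sigma_0\sigma_t$, where $\sigma_0$ is a new sign. Up to a positive constant, each factor now has three ***slots***, possibly unused, and the form

$$F=1+p_{12}\sigma_1\sigma_2+p_{13}\sigma_1\sigma_3+p_{23}\sigma_2\sigma_3\ge0,\qquad 0\le p_{ij}\le1. \tag{9}$$

Taking all $p_{ij}=1$ enforces equality of three signs. Add constant factors until every sign occupies at least two slots. Replace a sign occupying $j$ slots by $j$ copies attached to a ring of $j$ equality factors. Every variable now occupies exactly two slots, in different factors. The number $Y(r)$ is a known multiple of $W=\mathbb E\prod F$, where the signs are independent and uniform.

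Form a graph whose nodes are the slots. Join the slots of each factor by edges of weights $p_{ij}$, omitting zero weights. Join the two slots of each variable by an edge of weight 1. A term in the expansion of $\prod F$ chooses at most one edge of each triangle. It survives averaging exactly when, for each variable, both or neither of its slots are covered. So $W$ is the total weight of perfect matchings.

Consider the matchings that leave exactly a set $M$ of nodes uncovered. Each is determined by its triangle edges. Those edges cover exactly one slot of a variable if and only if that variable has exactly one slot in $M$. Let $D$ be the set of such variables. The total weight of these matchings is at most

$$\mathbb E\Big[\prod_{v\in D}\sigma_v\prod F\Big]\le W.$$

The first bound uses $p_{ij}\ge0$, and the second uses $F\ge0$.

Let the graph have $\nu$ nodes, and give each uncovered node the weight $\kappa=\delta/(4\nu)$. The sum over all matchings then lies between $W$ and $(1+\kappa)^\nu W$. It equals $\kappa^\nu$ times an ordinary matching sum with edge weights at most $\kappa^{-2}$. Thus [24] gives the estimate.

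For sampling, write each triple $(b,c,d)$ as a convex combination of

$$(1,1,1),\quad(1,0,0),\quad(0,1,0),\quad(0,0,1),\quad(0,0,0).$$

If $b+c+d\le1$, use the last four triples. Otherwise give $(1,1,1)$ the weight $(b+c+d-1)/2$, and give the next three triples half of the respective nonconstant coefficients of (4).

All five triples satisfy (2), so the estimate above applies to them. Choose a component for one pair after another, computing the conditional probabilities by this estimate. In the end only constraints $\sigma_t=1$ and $\sigma_t=\sigma_{t'}$ remain. Sample their solution uniformly. ∎

## The main result

It remains to sample a draw. The key step turns Lemma 1 into a variance bound that deteriorates only logarithmically near the boundary of the ball.

**Lemma 3.** *Let $\|\lambda_t\|\le\Lambda<1$ for the pixels of a set $U\subseteq A$. Then for all real functions $f_t=f_t(r_t)$,*

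$$\operatorname{Var}_\pi\sum_{t\in U}f_t\le\Big(1+4\ln\frac1{1-\Lambda}\Big)\sum_{t\in U}\mathbb E_\pi f_t^2. \tag{10}$$

**Proof.** By continuity we may assume that $\Lambda>0$ and that $\|\lambda_t\|<1$ outside $U$ as well. For $t\in U$ put

$$\bar f_t=f_t-\mathbb E_{\alpha_t}f_t,\qquad v_t=\mathbb E_{\alpha_t}\bar f_t^{\,2},\qquad \lambda_t^\zeta(a)=\lambda_t(a)\big(1+\zeta\bar f_t(a)\big),$$

and leave the other vectors unchanged. The numbers $\alpha_t(a)(1+\zeta\bar f_t(a))$, including $a=\varnothing$, sum to 1. As in (7), it follows that

$$\Phi(\lambda^\zeta)/\Phi(\lambda)=\mathbb E_\pi\prod_{t\in U}(1+\zeta\bar f_t).$$

Consequently

$$H:=\partial_\zeta^2\ln\Phi(\lambda^\zeta)\big|_{\zeta=0}=\operatorname{Var}_\pi\sum_{t\in U} f_t-\sum_{t\in U}\mathbb E_\pi\bar f_t^{\,2}. \tag{11}$$

For complex $\zeta$, the Cauchy–Schwarz inequality gives

$$\|\lambda_t^\zeta\|^2\le\Lambda\,\mathbb E_{\alpha_t}|1+\zeta\bar f_t|^2=\Lambda(1+|\zeta|^2v_t). \tag{12}$$

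For $\tau\ge0$, multiply each $\lambda_t^\zeta$, $t\in U$, by

$$x_t(\tau)=\min\big\{1,\ [\Lambda(1+\tau v_t)]^{-1/2}\big\}.$$

Let $H(\tau)$ be the second derivative in (11) for these vectors. Then $H(0)=H$. Also $H(\tau)\to0$ as $\tau\to\infty$, because every vector that depends on $\zeta$ tends to zero.

By (12), Lemma 1 applies throughout the disc $|\zeta|^2<\tau$. There (6) gives

$$M_t(\zeta):=x_t\frac{\partial\ln\Phi}{\partial x_t}=\frac{G}{1+G},\qquad G=\sum_a\frac{\Phi_a}{\Phi_0}\,x_t\lambda_t^\zeta(a),\qquad |G|<1.$$

So $1-2M_t=(1-G)/(1+G)$ is holomorphic with positive real part, and its value at 0 lies in $(0,1]$. By Carathéodory's inequality, its second Taylor coefficient has modulus at most $2/\tau$. That is, $|M_t''(0)|\le2/\tau$.

If $v_t=0$, then $x_t$ is constant. Otherwise it is constant up to $\tau_t=(1/\Lambda-1)/v_t$, and afterwards $x_t'/x_t=-v_t/(2(1+\tau v_t))$. Except at these finitely many points, $H'(\tau)=\sum_t(x_t'/x_t)M_t''(0)$. Hence

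$$|H|\le\sum_{t:\,v_t>0}\int_{\tau_t}^\infty\frac{v_t\,d\tau}{\tau(1+\tau v_t)}=\ln\frac1{1-\Lambda}\,\sum_{t\in U}v_t. \tag{13}$$

Finally, (8) gives $|\mathbb E_\pi\bar f_t|\le\sum_{a\ne\varnothing}\alpha_t(a)|\bar f_t(a)|\le\sqrt{\Lambda v_t}$. Therefore $\mathbb E_\pi\bar f_t^{\,2}\le\mathbb E_\pi f_t^2+\Lambda v_t$. Also by (8), $v_t\le\mathbb E_{\alpha_t}f_t^2\le2\mathbb E_\pi f_t^2$. Substitute these bounds and (13) into (11), and use $\Lambda\le\ln\frac1{1-\Lambda}$. ∎

The ***Gibbs sampler on draws*** chooses a uniformly random pixel $t\in A$ and resamples $r_t$ from its conditional distribution under $\pi$.

**Lemma 4.** *If $\|\lambda_t\|\le\theta<1$ for all $t$, this sampler has spectral gap at least*

$$\frac{1-\theta}{2n\Gamma},\qquad\Gamma=\exp\Big(7+2\ln^2\frac1{1-\theta}\Big). \tag{14}$$

**Proof.** Identify a draw with the set $\{(t,r_t):r_t\ne\varnothing\}$. We consider only draws of positive probability. They are closed under taking subsets. Write $S+i$ for a draw obtained from $S$ by adding one element $i=(t,a)$.

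For $p\in[0,1]$ put

$$\Pi_S(p)=\sum_{r\supseteq S}\pi(r)p^{|r|-|S|},$$

and let $\pi_S$ be the distribution proportional to these terms. Given a real function $\varphi$ on draws, put $\varphi_S=\mathbb E_{\pi_S}\varphi$ and

$$V(p)=\sum_S(1-p)^{|S|}\Pi_S\operatorname{Var}_{\pi_S}\varphi=\mathbb E_\pi\varphi^2-\sum_S(1-p)^{|S|}\Pi_S\varphi_S^2.$$

Then $V(0)=0$ and $V(1)=\operatorname{Var}_\pi\varphi$. We have $\Pi_S'=\sum_i\Pi_{S+i}$ and $(\Pi_S\varphi_S)'=\sum_i\Pi_{S+i}\varphi_{S+i}$. Differentiating and collecting terms gives

$$V'(p)=\sum_S(1-p)^{|S|}\sum_i\Pi_{S+i}(\varphi_{S+i}-\varphi_S)^2. \tag{15}$$

Fix $S$ and $p>0$, and let $U$ be the set of pixels absent from $S$. The distribution $\pi_S$ is again of the form $\pi$. Its vectors are $e_a$ for $(t,a)\in S$, and $p\lambda_t/(1-\|\lambda_t\|+p\|\lambda_t\|)$ for $t\in U$. Thus Lemma 3 applies with $1/(1-\Lambda)=1+pK$, where $K=\theta/(1-\theta)$.

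Take $f_t(a)=\varphi_{S+(t,a)}-\varphi_S$ and $f_t(\varnothing)=0$. The event $i\in r$ has $\pi_S$-probability $p\Pi_{S+i}/\Pi_S$, and conditioning on it gives $\pi_{S+i}$. Therefore

$$J:=\sum_i\frac{p\Pi_{S+i}}{\Pi_S}(\varphi_{S+i}-\varphi_S)^2=\sum_{t\in U}\mathbb E_{\pi_S}f_t^2=\operatorname{Cov}_{\pi_S}\Big(\varphi,\sum_{t\in U}f_t\Big).$$

By Cauchy–Schwarz and (10), $J\le(1+4\ln(1+pK))\operatorname{Var}_{\pi_S}\varphi$. Summing over $S$ in (15), we get

$$pV'(p)\le\big(1+4\ln(1+pK)\big)V(p).$$

Integrating this inequality for $V(p)/p$ gives

$$V(1)\le V'(0)\exp\Big(4\int_0^K\frac{\ln(1+x)}x\,dx\Big)\le\Gamma\,V'(0).$$

The last step uses $\frac1x=\frac1{1+x}+\frac1{x(1+x)}$ and $\int_0^\infty\frac{\ln(1+x)}{x(1+x)}dx=\sum_{j\ge1}j^{-2}<\frac74$.

By (15), $V'(0)=\sum_{S,i}\pi(S+i)(\varphi(S+i)-\varphi(S))^2$. By (8), the conditional probability of $r_t=\varnothing$ is always at least $(1-\theta)/2$. Write a conditional variance as a sum over pairs of values, and keep only the pairs $\{\varnothing,a\}$. This gives

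$$\frac1n\sum_t\mathbb E_\pi\operatorname{Var}(\varphi\mid r_{A\setminus t})\ge\frac{1-\theta}{2n}V'(0)\ge\frac{1-\theta}{2n\Gamma}\operatorname{Var}_\pi\varphi.$$

The left side is the Dirichlet form of the sampler. ∎

**Theorem 1 (Sufficient condition for partial summation).** *Let a second-order problem be given with a rational certificate of level $\theta\le1$ for $(A,s)$. Let $N$ be the total input length.*

*(a) For every $t\in A$ we have $P(k_t=s_t)\ge1/(1+\theta)$. If $\theta<1$, every optimal labeling equals $s$ on $A$.*

*(b) The (+, ×) problem can be solved with accuracy $\delta$ in randomized time*

$$l^{|T\setminus A|}\cdot\exp\Big(O\big(\ln^2\tfrac2\eta\big)\Big)\cdot(N/\delta)^{O(1)},\qquad\eta=\max\Big\{1-\theta,\ \frac\delta{4N}\Big\}. \tag{16}$$

*The implied constants are absolute.*

**Proof.** Fix a labeling of $T\setminus A$ of positive weight, and let $\lambda$ be as after (5).

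(a) By (6), the conditional probability of $k_t=s_t$ is $\Phi_0/\Phi\ge1/(1+\theta)$. The term of $s$ in (5) equals 1. Every other term is at most $\theta$, since $b,c,d\le1$.

(b) If $1-\theta<\eta$, multiply all $\lambda_t$ by $1-\eta$. Each term of (5) changes by a factor in $[1-\delta/4,1]$, which is absorbed in the accuracy. So we may assume $\|\lambda_t\|\le1-\eta$.

Start the Gibbs sampler at the empty draw, whose probability is at least $(\eta/2)^n$ by (8). The sampler is reversible and has nonnegative spectrum. By Lemma 4, with $\theta=1-\eta$, it is within distance $\delta'$ of $\pi$ after

$$O\Big(\frac{n\Gamma}\eta\Big(n\ln\frac2\eta+\ln\frac1{\delta'}\Big)\Big)$$

steps. One step needs at most $l$ values of $Y$. Compute them by Lemma 2, with relative error and failure probability at most $\delta'/l$ divided by the number of steps. This changes the output distribution by $O(\delta')$. The sampling part of Lemma 2 then produces a labeling of $A$.

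The empty draw has $Y=1$, so

$$\Phi(\lambda)=\frac{\prod_t(1-\|\lambda_t\|)}{\pi(r_t=\varnothing\text{ for all }t)}.$$

The denominator is a product of $n$ successive conditional probabilities, each at least $\eta/2$. Each conditioning only sets some vectors $\lambda_t$ to zero. So each probability can be estimated within relative error $O(\delta/n)$ from a number of samples polynomial in $n/(\eta\delta)$.

Do this for every labeling of $T\setminus A$, multiply by the explicit constants, and add the results. To sample, first choose the labeling of $T\setminus A$ in proportion to these estimates. ∎

**Corollary.** *Fix $\theta<1$. Consider problems in which every $-g_{tt'}$ is a pseudometric on $L$, and some label $s$ satisfies*

$$\sum_{r\ne s}e^{q_t(r)}\le\theta\,e^{q_t(s)}\quad\text{for all }t. \tag{17}$$

*Their partition function has an FPRAS, with the graph, the label set and the pseudometrics all part of the input. For $\theta=1$ the running time is $\exp(O(\ln^2(2N/\delta)))$.*

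**Proof.** The function $1-e^{-x}$ is increasing, concave and zero at zero. Hence $1-w_{tt'}$ is a pseudometric. Its three triangle inequalities on $s,r,r'$ are exactly (2). So the identity transformation is a certificate with $A=T$. ∎

The corollary covers Potts and truncated linear interactions, as well as the $\ell_1$ model of two-dimensional shifts in [1, (42)].

## Certificate construction for the Potts model

Let $g_{tt'}(r,r')$ equal $C_{tt'}>0$ for $r=r'$ and 0 otherwise. In this section all $q_t(r)$ are finite. For a label $s$ define two margins,

$$\mu_t=q_t(s)-\max_{r\ne s}q_t(r),\qquad m_t=q_t(s)-\ln\sum_{r\ne s}e^{q_t(r)}.$$

Write $C(B,B')$ for the sum of $C_{tt'}$ over $t\in B$, $t'\in B'$. Kovtun's auxiliary problem assigns $s$ to the smallest maximizer $K_s$ of the supermodular function

$$\phi(B)=\sum_{t\in B}\mu_t-C(B,T\setminus B).$$

This set is found by a maximum flow. For summation the flow must lose part of its value on each edge. For a pair with $C=C_{tt'}$ and $\omega=e^{-C}$, define the ***capacity*** and the ***delivery function***

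$$\bar h_{tt'}=\operatorname{arcosh}e^{C},\qquad\gamma_{tt'}(h)=\ln\frac{1+\omega e^{-h}}{\omega+e^{-h}}. \tag{18}$$

We have $C\le\bar h\le C+\ln2$. The function $\gamma$ is odd and less than $C$, and

$$\gamma'(h)=\frac{1-\omega^2}{1+\omega^2+2\omega\cosh h}\in(0,1).$$

Hence $\min\{h,\gamma(h)\}$ is increasing, concave and 1-Lipschitz. Also $\gamma(h)\ge h-\ln2$ for $0\le h\le C$.

A ***flow*** consists of numbers $h_{tt'}=-h_{t't}$ with $|h_{tt'}|\le\bar h_{tt'}$, positive when directed into $t$. The ***balance*** of a pixel is

$$\operatorname{bal}_t=m_t+\sum_{t'}\min\{h_{tt'},\gamma_{tt'}(h_{tt'})\}. \tag{19}$$

A set $B$ is ***$(s,\varepsilon)$-feasible*** if some flow saturates all edges leaving $B$ in the outward direction and has balance at least $\varepsilon$ throughout $B$. A pixel with negative margin can thus be supported by other pixels.

**Theorem 2.** *Given a Potts model with finite $q_t$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time disjoint sets $A_s$, $s\in L$, with the following properties.*

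*(a) The set $A_s$ contains every $(s,\varepsilon)$-feasible set.*

*(b) The labeling equal to $s$ on each $A_s$ has a rational certificate of level $e^{-\varepsilon/3}$ on $\bigcup_sA_s$. The algorithm finds this certificate.*

*(c) Always $A_s\subseteq K_s$. For the problem $\beta Q$ with any sufficiently large integer $\beta$, we have $A_s=K_s$.*

**Proof.** (a) We use pruning, in the manner of [7, 8]. Start with $B=T$. Among flows that saturate the edges leaving $B$, minimize the deficit

$$\sum_{t\in B}\max\{0,\varepsilon-\operatorname{bal}_t\}$$

to within $\varepsilon/4$. This is a Lipschitz convex function on a box, so the ellipsoid method applies [25]. Delete every pixel of balance below $\varepsilon/2$ and no pixel of balance at least $3\varepsilon/4$. Repeat until nothing is deleted. The final set $A_s$ is $(s,\varepsilon/2)$-feasible.

Suppose $B^*\subseteq B$ is $(s,\varepsilon)$-feasible. On the edges touching $B^*$, replace the computed flow by the flow of $B^*$. This removes all deficit in $B^*$. No balance in $B\setminus B^*$ decreases, because the edges from $B^*$ become saturated. So the computed flow had total deficit at most $\varepsilon/4$ in $B^*$, and no pixel of $B^*$ is deleted.

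(b) First consider one set $A_s$. For $t\in A_s$ and $r\ne s$ put

$$\xi_{tt'}(r)=\exp\min\{h_{tt'},\gamma_{tt'}(h_{tt'})\}.$$

All other multipliers equal 1. After this transformation, $\sum_{r\ne s}u_t(r)=e^{-\operatorname{bal}_t}u_t(s)$. Each maximum in (3) is at most $e^{C-\bar h}\le1$. So (3) holds with level $e^{-\varepsilon/2}$.

On an inner edge, let $t$ send the amount $h\ge0$. Put $\xi=e^{-h}$ and $\xi'=e^{\gamma(h)}$. Then

$$c=\omega\xi\le b=\omega\xi'\le1,\qquad d\in\{\omega\xi\xi',\ \xi\xi'\}.$$

By (18), $b-c=1-\xi\xi'\le1-d$. Also $b+c\le1+bc\le1+d$. Thus $A_s$ is certified. By Theorem 1(a), whose proof does not use rationality, the sets $A_s$ are disjoint.

Now combine the multipliers of all the sets. It remains to check an edge between two different sets. Both multipliers equal $\xi=e^{-\bar h}$, and $e^C\xi=(1+\xi^2)/2\le1$. We have $b,c\in\{\xi,e^C\xi\}$ and $d\ge\xi^2$, so $b+c\le1+d$. If $r=r'$, then $b=c$ and $d=e^C\xi^2\le1$. Otherwise

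$$|b-c|+d\le e^C\xi-\xi+\xi^2\le1.$$

Decreasing a multiplier preserves (2). For instance, $(b,\kappa c,\kappa d)$ with $0\le\kappa\le1$ is a convex combination of $(b,c,d)$ and $(b,0,0)$. So the multipliers can be rounded down to rationals, at level $e^{-\varepsilon/3}$.

(c) Sum the balances over a nonempty $B\subseteq A_s$. Edges inside $B$ contribute at most zero. Since $m_t\le\mu_t$ and $\gamma<C\le\bar h$, we get

$$0<\sum_{t\in B}\mu_t+C(B,A_s\setminus B)-C(B,T\setminus A_s)=\phi(A_s)-\phi(A_s\setminus B). \tag{20}$$

If $B=A_s\setminus K_s$ were nonempty, supermodularity would give $\phi(A_s\cup K_s)>\phi(K_s)$. Hence $A_s\subseteq K_s$.

Conversely, (20) holds with $K_s$ in place of $A_s$, because $K_s$ is the smallest maximizer. By the max-flow min-cut theorem, there are $\sigma>0$ and an ordinary flow $|h_{tt'}|\le C_{tt'}$, saturating the edges leaving $K_s$, such that $\mu_t+\sum_{t'}h_{tt'}\ge\sigma$ on $K_s$.

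For $\beta Q$, use $\beta h$ on the inner edges and saturate the outgoing ones. We have $m_t\ge\mu_t-\ln(l-1)$ for any Potts model, and each incident edge loses at most $\ln2$. So every balance on $K_s$ is at least

$$\beta\sigma-\ln(l-1)-\deg(t)\ln2.$$

For large $\beta$ this exceeds $\varepsilon$, and (a) gives $K_s\subseteq A_s$. ∎

## Certificates from one against all auxiliary problems of the second order

Now let the interactions be arbitrary, and let $s_t$ be selected in every pixel. The one against all auxiliary problem $\hat Q$ of [1, (20)–(21)] keeps the functions $q_t$. Its interactions do not distinguish between opponents, so each pair has a single triple $(\hat b,\hat c,\hat d)$ of ratios (1). Conditions (22) and (26) of [1] read

$$\hat d\ge\hat b\hat c,\qquad b\le\hat b,\qquad c\le\hat c,\qquad d\le\hat d,\qquad\frac db\le\frac{\hat d}{\hat b},\qquad\frac dc\le\frac{\hat d}{\hat c}. \tag{21}$$

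For summation, $\hat Q$ is a binary problem with data weights $u_t(s_t)$ and $\sum_{r\ne s_t}u_t(r)$. We apply a certificate of this binary problem to $Q$ by giving all opponents the same multiplier.

**Theorem 3.** *Let (21) hold, and let $d\ge bc$ for all neighbors in $A$ and all opponents. Then a certificate for $(A,s)$ in the binary auxiliary problem is a certificate of the same level in $Q$.*

**Proof.** The inequalities (21) and $d\ge bc$ are invariant under such transformations. Since $b\le\hat b\le1$ and $c\le\hat c\le1$,

$$1+d-b-c\ge(1-b)(1-c)\ge0.$$

The function $x\mapsto(\hat c+x\hat d/\hat b)/(1+x)$ is nondecreasing for $x\ge0$, because $\hat d/\hat b\ge\hat c$. Hence

$$\frac{c+d}{1+b}\le\frac{\hat c+b\hat d/\hat b}{1+b}\le\frac{\hat c+\hat d}{1+\hat b}\le1.$$

By symmetry $b+d\le1+c$, which proves (2). By (21), each maximum in (3) is at most $\max\{\hat c,\hat d/\hat b\}$. This is its value in the auxiliary problem. ∎

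The condition $d\ge bc$ holds for metric interactions when the same label is selected everywhere. Kovtun's theorem does not need it, but it cannot simply be omitted here. Take two labels, $b=c=1$, exponentially small $d$, and data weights $(1,\theta)$. The auxiliary problem $\hat b=\hat c=\hat d=1$ has a certificate of level $\theta$. Yet $Z$ approximates the weighted count of independent sets with activity $\theta$. On general graphs this has no FPRAS for any fixed $\theta>0$, unless NP = RP [26].

## A majority cannot be replaced by a smaller share

**Theorem 4.** *Fix $l\ge3$ and a rational $\theta>1$. It is NP-hard to approximate $Z$ within a factor 2 for Potts models that satisfy (17), with zero data weights allowed. These models have certificates of level $\theta$ with $A=T$.*

**Proof.** The last assertion follows as in the Corollary. We reduce from the NP-hard three-terminal cut problem [27]. Let the graph have $n$ vertices, $m$ edges and terminals $v_1,v_2,v_3$. Let $\mathrm{opt}$ be the least number of edges separating the terminals. Normalize each interaction to have weight 1 for equal labels and $\omega$ for unequal ones.

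Take $s=1$, and give the labels above 3 zero weight. Give each vertex the data weights $(1,\frac12,\frac12)$. Give each edge $\omega=2^{-M}$, where $M=2n+3$. Attach $J$ leaves to each terminal by edges with $\omega=\frac12$. The leaves of $v_1,v_2,v_3$ have the data weights $(1,0,0)$, $(1,\theta,0)$, $(1,0,\theta)$ respectively. Then (17) holds.

Summing out a leaf of $v_j$ penalizes each label other than $j$ at $v_j$ by a factor at most

$$\rho=\frac{2+\theta}{1+2\theta}\in\Big(\frac12,1\Big).$$

Choose $J=O(Mm)$ with $\rho^J\le2^{-Mm}$, and put $Z'=Z/(\theta+\frac12)^{2J}$.

Every labeling of the original graph contributes to $Z'$ at most $2^{-M\,\mathrm{opt}}$ times the product of its data weights. These products sum to $2^n$. An optimal cut contributes at least $2^{-n-M\,\mathrm{opt}}$. Hence

$$|\log_2Z'+M\,\mathrm{opt}|\le n,$$

and an estimate of $Z$ within a factor 2 determines $\mathrm{opt}$. ∎

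## Conclusion

The one against all method has a counterpart for summation. The opponents are added instead of maximized over, and the selected label must obtain a majority. For the Potts model the maximum flow becomes a flow with losses, and Kovtun's partial labeling is recovered at low temperature.

For fully certified problems with three or more labels, every fixed level below 1 is polynomial, and every fixed level above 1 is NP-hard. At level exactly 1 we have proved only a quasi-polynomial bound. Whether an FPRAS exists there remains open. The uncertified pixels are simply enumerated, and the polynomial in (16) has high degree. We make no claim about practical running times.

1. *Kovtun I.* Sufficient condition for partial optimality for (max, +)-labeling problems and its usage // Control Systems and Computers. – 2011. – N 2.
2. *Kovtun I.* Partial optimal labeling search for a NP-hard subclass of (max, +) problems // DAGM-Symposium. – 2003. – P. 402–409.
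3. *Schlesinger M.I.* Syntax analysis of two dimensional visual signals with noise // Cybernetics. – 1976. – N 4. – P. 113–130.
4. *Shekhovtsov A., Hlaváč V.* On partial optimality by auxiliary submodular problems // arXiv:1109.1149.
5. *Gridchyn I., Kolmogorov V.* Potts model, parametric maxflow and k-submodular functions // ICCV. – 2013.
6. *Shekhovtsov A.* Maximum persistency in energy minimization // arXiv:1404.3653.
7. *Swoboda P., Shekhovtsov A., Kappes J.H., Schnörr C., Savchynskyy B.* Partial optimality by pruning for MAP-inference with general graphical models // arXiv:1410.6641.
8. *Shekhovtsov A., Swoboda P., Savchynskyy B.* Maximum persistency via iterative relaxed inference with graphical models // arXiv:1508.07902.
9. *Jerrum M., Sinclair A.* Polynomial-time approximation algorithms for the Ising model // SIAM J. Comput. – 1993. – **22**. – P. 1087–1116.
10. *Backens M., Bulatov A., Goldberg L.A., McQuillan C., Živný S.* Boolean approximate counting CSPs with weak conservativity, and implications for ferromagnetic two-spin // arXiv:1804.04993.
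11. *Feng W., Guo H., Yang Y.* Fast counting and sampling for ferromagnetic two-spin systems // arXiv:2607.05248.
12. *Goldberg L.A., Jerrum M.* The complexity of ferromagnetic Ising with local fields // Combin. Probab. Comput. – 2007. – **16**. – P. 43–61.
13. *Goldberg L.A., Jerrum M.* Approximating the partition function of the ferromagnetic Potts model // arXiv:1002.0986.
14. *Bordewich M., Greenhill C., Patel V.* Mixing of the Glauber dynamics for the ferromagnetic Potts model // arXiv:1305.0776.
15. *Helmuth T., Perkins W., Regts G.* Algorithmic Pirogov–Sinai theory // Probab. Theory Related Fields. – 2020. – **176**.
16. *Lempitsky V., Rother C., Roth S., Blake A.* Fusion moves for Markov random field optimization // IEEE Trans. on PAMI. – 2010. – **32**.
17. *Lee T.D., Yang C.N.* Statistical theory of equations of state and phase transitions. II // Phys. Rev. – 1952. – **87**. – P. 410–419.
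18. *Asano T.* Theorems on the partition functions of the Heisenberg ferromagnets // J. Phys. Soc. Japan. – 1970. – **29**. – P. 350–359.
19. *Alimohammadi Y., Anari N., Shiragur K., Vuong T.-D.* Fractionally log-concave and sector-stable polynomials: counting planar matchings and more // STOC. – 2021.
20. *Chen Z., Liu K., Vigoda E.* Spectral independence via stability and applications to Holant-type problems // arXiv:2106.03366.
21. *Chen X., Feng W., Yin Y., Zhang X.* Rapid mixing of Glauber dynamics via spectral independence for all degrees // FOCS. – 2021.
22. *Chen Y., Eldan R.* Localization schemes: a framework for proving mixing bounds for Markov chains // FOCS. – 2022.
23. *Fisher M.E.* On the dimer solution of planar Ising models // J. Math. Phys. – 1966. – **7**. – P. 1776–1781.
24. *Jerrum M., Sinclair A.* Approximating the permanent // SIAM J. Comput. – 1989. – **18**. – P. 1149–1178.
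25. *Grötschel M., Lovász L., Schrijver A.* Geometric Algorithms and Combinatorial Optimization. – Springer, 1988.
26. *Luby M., Vigoda E.* Fast convergence of the Glauber dynamics for sampling independent sets // Random Structures Algorithms. – 1999. – **15**. – P. 229–241.
27. *Dahlhaus E., Johnson D.S., Papadimitriou C.H., Seymour P.D., Yannakakis M.* The complexity of multiterminal cuts // SIAM J. Comput. – 1994. – **23**. – P. 864–894.
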